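\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Strong Consistency of Spectral Clustering for Degree-Corrected Hypergraphs with Hyperedges of Unbounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Xu and Ying proved that spectral clustering, with no trimming or refinement, exactly recovers the $K$ communities of a degree-corrected hypergraph stochastic block model. They require hyperedges of bounded size, a population matrix of rank $K$ with a small condition number, and $\lambda\gtrsim\gamma\sqrt{d\log n}$, with a further factor $K^{3/2}$ for $k$-means. Here $\lambda$ is the smallest signal eigenvalue, $d$ bounds the expected hyperdegrees and $\gamma$ measures degree heterogeneity. We prove a theorem that contains theirs, has no condition on the condition number and no factor $K^{3/2}$, covers deficient rank, and allows hyperedges of size up to order $n$. For bounded $K$ and full rank, the signal condition improves to $\lambda\gtrsim\sqrt{\gamma d^\circ\log n}+\gamma\log n$, where $d^\circ$ is a hyperdegree in which a hyperedge of size $m$ counts only $1/(m-1)$. This condition can hold when the noise is polynomially larger than $\lambda$ in spectral norm. In a two-community family with arbitrary $\gamma$ and any hyperedge size from $2$ to $n/4$, we show that it is necessary, up to an absolute constant, for every algorithm.
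\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ommunity} detection asks for a hidden partition of the nodes of a network, given one observation of its edges. The usual setting for its analysis is the stochastic block model (SBM)~\cite{holland}. The degree-corrected SBM~\cite{karrer} adds one parameter per node, so that members of a community may have very different degrees. When an interaction can involve many nodes, the data form a hypergraph, and the corresponding model is the degree-corrected hypergraph SBM (DCHSBM)~\cite{chodrow,dxy}. An algorithm is \emph{strongly consistent}, or achieves \emph{exact recovery}, if it returns the true partition with probability tending to one.

Basic spectral clustering computes the leading eigenvectors of a weighted adjacency matrix $A$, normalizes the rows of the eigenvector matrix, and clusters them. Deng, Xu and Ying~\cite[Theorem 1]{dxy} proved that it is strongly consistent in the DCHSBM under four assumptions:
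\begin{itemize}
\item the largest hyperedge size $M$ is bounded;
\item the $K$ communities have comparable sizes;
\item the eigenvalues of $P=\E A$ satisfy $|\lambda_1/\lambda_K|=O(\sqrt{\log n})$;
\item $P$ has rank $K$.
\end{itemize}
Their signal conditions, for $k$-means and for a thresholding rule respectively, are
\begin{equation}\label{old}
|\lambda_K|\geqslant C\gamma K^{3/2}\sqrt{\bar d\log n}\qquad\text{and}\qquad|\lambda_K|\geqslant C\gamma\sqrt{\bar d\log n}.
\end{equation}
Here $\bar d=\max\{n\max_{ij}P_{ij},c_0\log n\}$, the parameter $\gamma\geqslant1$ measures heterogeneity, and $C$ depends on $M$ and $c_0$.

Condition~\eqref{old} charges every hyperedge the same amount of noise. But a large hyperedge passes to each of its nodes an average over many other nodes, and such an average fluctuates little. This paper determines how the condition for exact recovery should depend on the hyperedge sizes and on $\gamma$.

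\subsection{Main contributions}
We define a noise level $\sigma$ from the model parameters and prove exact recovery when the smallest signal eigenvalue exceeds a multiple of $\sigma\sqrt{\log n}$ (Theorem~\ref{main}). Since $\sigma\leqslant2\gamma\sqrt{\bar d}$ always holds, this contains the theorem of~\cite{dxy}. It goes further in four ways.
\begin{enumerate}
\item \emph{Weaker assumptions.} Hyperedges may have mixed sizes up to order $n$. The condition number is unrestricted, and the factor $K^{3/2}$ disappears. Balance is not assumed, although the ratio of community sizes enters the condition for $k$-means. If $P$ has rank $r<K$, the theorem applies to the $r$ leading eigenvectors.
\item \emph{A weaker signal condition.} Suppose $P$ has rank $K$. For bounded $K$, and for every $K$ in symmetric models, \eqref{old} can be replaced by
\begin{equation}\label{new}
|\lambda_K|\geqslant C\big(\sqrt{\gamma d^\circ\log n}+\gamma\log n\big).
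\end{equation}
Here $d^\circ$ is the largest expected hyperdegree when a hyperedge of size $m$ has weight $1/(m-1)$. Under the square root, $\gamma^2$ has become $\gamma$ and the degree has been divided by the hyperedge size.
\item \emph{A node-wise bound beyond the Davis--Kahan regime.} Each row of the eigenvector matrix is controlled on its own scale (Theorem~\ref{row}). The bound applies to models in which $\|A-P\|$ is polynomially larger than $|\lambda_K|$ in root mean square.
\item \emph{Optimality.} In a two-community family with any $\gamma\geqslant1$ and any hyperedge size $2\leqslant m\leqslant n/4$, condition~\eqref{new} is necessary up to an absolute constant. This holds even for estimators that see the whole hypergraph (Theorem~\ref{lower}).
\end{enumerate}

\subsection{Related Work}
For hypergraph models with bounded hyperedge size and no degree correction, exact recovery thresholds are known with sharp constants~\cite{zhang,dw}. Spectral algorithms for two symmetric communities are analyzed in~\cite{gaudio,wang}, and dense models with many communities in~\cite{cole}. We do not pursue sharp constants. For fixed $m$, the factor $m-1$ behind $d^\circ$ is familiar from the Kesten--Stigum threshold for weak recovery~\cite{stephan}.

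For graphs, strong consistency of unrefined spectral clustering at logarithmic degree was proved in~\cite{abbe,su}. Lei~\cite{lei} replaced the condition number in such bounds by the minimum of the condition number and twice the rank. Ke and Wang~\cite{ke} obtained degree-dependent row bounds for a regularized Laplacian. The closest recent result is that of Liu, Wang and Wang~\cite[Theorem 2]{liu}, for the adjacency matrix of a sparse degree-corrected graph with unbalanced communities. With $\Gamma^2=\max_i\sum_jP_{ij}\tth_j^2$, in the notation of Section~\ref{prelim}, their conditions include
\begin{equation}\label{lww}
|\lambda_K|\gtrsim\sqrt{Kd\log n}+K\Gamma\sqrt{\log n}/\tth_{\min}+K^{3/2}\gamma\log n .
\end{equation}
By Lemma~\ref{sigma}(i), our condition for the thresholding rule follows from~\eqref{lww} with all powers of $K$ deleted, for graphs and hypergraphs alike.

The matrix $A$ resembles the diagonal-deleted Gram matrix of a bipartite graph. Exact recovery from such matrices is studied in~\cite{ndaoud,braun,qing}, and signal conditions with two regimes, like~\eqref{new}, occur there and for mixture models~\cite{afw}. The bipartite results use independence of the entries of the incidence matrix. In the DCHSBM the labels within a hyperedge have an arbitrary exchangeable law. Our lower bound uses an analogue of the bipartite SBM with fixed hyperedge size.

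Two ingredients of our proof have earlier sources. Measuring a perturbation relative to the population matrix is the principle of relative perturbation theory; see~\cite{jirak}. Expanding eigenvectors in a Neumann series and bounding its terms by moments was done in~\cite{ekyy,eldridge,mao}, for independent entries and degrees above a higher power of $\log n$. The new part is Lemma~\ref{moment}, a moment bound that reaches logarithmic degree and uses a cancellation inside each large hyperedge. It takes the place of the leave-one-out argument of~\cite{dxy}.

\subsection{Paper Organization}
Section~\ref{prelim} sets out the model and the algorithms. Section~\ref{consistency} states the main theorem and derives it from two perturbation bounds. Section~\ref{special} treats two special models and gives the lower bound, and Section~\ref{conclusion} lists what remains open. The remaining proofs are in the appendices.

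\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and assume $n\geqslant3$. The $i$-th row of a matrix $X$ is $X_{i\cdot}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Functions of symmetric matrices act on the eigenvalues. The extreme entries of a vector $x$ are $x_{\max}$ and $x_{\min}$. Euler's number is $\eu$, while $e$ is a hyperedge. Unless stated otherwise, constants $c$, $C$ and those in $O(\cdot)$ depend only on the numbers $\mu$ and $\nu$ in Theorem~\ref{main}, and may change between lines.

\section{Preliminaries}\label{prelim}

\subsection{The Model}
Node $i\in[n]$ has a label $g_i\in[K]$, with $K\geqslant2$, and a degree parameter $\theta_i>0$. Community $\mathcal C_k=\{i:g_i=k\}$ has size $n_k$, where $n_1\geqslant\dots\geqslant n_K\geqslant1$. We normalize so that $\sum_{i\in\mathcal C_k}\theta_i=n_k$. A possible hyperedge $e$ is a multiset of nodes with $2\leqslant|e|\leqslant M$. The vector $a_e$ lists the multiplicities $a_{ei}$, and $b_e=|e|!/\prod_ia_{ei}!$ counts the orderings of $e$.

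\begin{definition}[DCHSBM~\cite{dxy}]
Let $\Phi\geqslant0$ be a symmetric function of finite sequences of labels. The hyperedge indicators $h_e$ are independent Bernoulli variables with means
\[
p_e=b_e\,\Phi(g_e)\prod_i\theta_i^{a_{ei}}\in[0,1],
\]
where $g_e$ lists the labels of the nodes of $e$.
\end{definition}

Put
\[
\phi_k^2=\sum_{i\in\mathcal C_k}\theta_i^2,\qquad\tth_i=\frac{\theta_i}{\phi_{g_i}},\qquad\gamma=\frac{\tth_{\max}}{\tth_{\min}},\qquad\pi_i=\frac{\theta_i}{n_{g_i}} .
\]
Both $(\pi_i)$ and $(\tth_i^2)$ sum to one on each community. The ordinary and the discounted expected hyperdegrees are measured by
\[
d=\max_i\sum_ep_ea_{ei},\qquad d_i^\circ=\sum_e\frac{p_ea_{ei}}{|e|-1},\qquad d^\circ=\max_id_i^\circ .
\]

We regard a hyperedge of size $m$ as $m$ \emph{slots}, each filled by a node. For $z\in[K]^m$ let $N_z=\Phi(z)\prod_sn_{z_s}$. Under $\E_z$, let $v_1,\dots,v_m$ be independent nodes, with $v_s$ drawn from $\mathcal C_{z_s}$ according to $\pi$. Summing over orderings shows that, for any function $f$ of multisets,
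\begin{align}
\sum_ep_ef(e)&=\sum_zN_z\,\E_zf(\{v_1,\dots,v_m\}),\label{slot}\\
\sum_ep_ea_{ei}f(e\setminus i)&=\pi_i\sum_zN_z\sum_{s:\,z_s=g_i}\E_zf(\{v_t:t\neq s\}).\label{palm}
\end{align}
Here $z$ runs over label vectors of all lengths $m=2,\dots,M$, and $e\setminus i$ is $e$ with one copy of $i$ removed.

\subsection{The Weighted Adjacency Matrix}
We use the matrix of~\cite{dxy}, namely $A=\sum_eh_eA_e$, where for $e=\{v_1,\dots,v_m\}$
\begin{equation}\label{Ae}
A_e=\frac{a_ea_e^T-\diag(a_e)}{m-1},\qquad\text{that is,}\qquad(A_e)_{ij}=\frac1{m-1}\sum_{s\neq t}\one\{v_s=i,\ v_t=j\}.
\end{equation}
Let $P=\E A$ and $W=A-P$. The row sums of $P$ are the expected hyperdegrees, so $\|P\|\leqslant d\leqslant\bar d$. Let $r\geqslant1$ be the rank of $P$. Write $P=U\Lambda U^T$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns, $\Lambda=\diag(\lambda_1,\dots,\lambda_r)$ and $|\lambda_1|\geqslant\dots\geqslant|\lambda_r|$. Set
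\[
\lambda=|\lambda_r|>0 .
\]
Define $F\in\mathbb R^{n\times K}$ by $F_{ik}=\tth_i\one\{g_i=k\}$. Its columns are orthonormal. The next lemma is \cite[Lemma 1]{dxy}, stated for any rank.

\begin{lemma}\label{structure}
There is a symmetric nonnegative $K\times K$ matrix $B$ with $P_{ij}=\theta_i\theta_jB_{g_ig_j}$. Hence $P=F\tilde BF^T$ with $\tilde B_{kl}=\phi_kB_{kl}\phi_l$. Moreover $U_{i\cdot}=\tth_iQ_{g_i\cdot}$ for a matrix $Q\in\mathbb R^{K\times r}$ with orthonormal columns.
\end{lemma}

A star denotes normalization of the rows to unit length. The separation of the communities is
\[
\Delta=\min_k\|Q_{k\cdot}\|\cdot\min_{k\neq l}\|Q^*_{k\cdot}-Q^*_{l\cdot}\|,
\]
with $\Delta=0$ if $Q$ has a zero row. If $r=K$, then $Q$ is orthogonal and $\Delta=\sqrt2$. In general $\tilde B=Q\Lambda Q^T$, so $\Delta>0$ exactly when no row of $B$ is a multiple of another.

\subsection{Spectral Algorithms}
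Let $\hat\Lambda$ be the diagonal matrix of the $r$ eigenvalues of $A$ of largest absolute value, and let $\hat U\in\mathbb R^{n\times r}$ hold corresponding orthonormal eigenvectors. The numbers $K$ and $r$ are inputs. For $r=K$ the following are the two algorithms of~\cite{dxy}.

\smallskip
\noindent\textbf{Algorithm 1} ($k$-means). Minimize $\sum_i\|\hat U^*_{i\cdot}-x_{g'_i}\|^2$ over labels $g'\in[K]^n$ and centers $x_1,\dots,x_K$. Return the labels $\hat g$ of a minimizer.

\smallskip
\noindent\textbf{Algorithm 2} (thresholding). Start from the empty graph on $[n]$. Join pairs $i,j$ in increasing order of $\|\hat U^*_{i\cdot}-\hat U^*_{j\cdot}\|$ until $K$ components remain. Return the component labels $\tilde g$.

\smallskip
Equality of labelings is always understood up to a permutation of $[K]$.

\section{Consistency of hypergraph spectral clustering}\label{consistency}

\subsection{The Main Result}
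We make one standing assumption.

\begin{assumption}\label{asp}
For a constant $\mu\geqslant2$, at least one of the following holds:
\begin{itemize}
\item[(a)] $M\leqslant\mu$;
\item[(b)] $M\pi_{\max}\leqslant1$, $\ \pi_{\max}\leqslant n^{-1/\mu}$ and $\sum_ep_e\leqslant n^\mu$.
\end{itemize}
\end{assumption}

Case (a) is the first assumption of~\cite{dxy}. Case (b) allows polynomially many hyperedges, of sizes up to $\min_in_{g_i}/\theta_i$, which can be of order $n$.

To define the noise level, we damp the directions in which $P$ is large. Let
\begin{equation}\label{SX}
S=I-UU^T+\sqrt\lambda\,U|\Lambda|^{-1/2}U^T,\qquad X=SF .
\end{equation}
Then $0\prec S\preceq I$, and $S$ commutes with $FF^T$. Therefore $X=F(F^TSF)$ and
\begin{equation}\label{Xrow}
\|X_{i\cdot}\|\leqslant\tth_i,\qquad SPS=\lambda U\,\mathrm{sgn}(\Lambda)U^T .
\end{equation}
For $i\in e$, let $\langle X\rangle_{e,i}$ and $\langle\tth^2\rangle_{e,i}$ be the averages of $X_{j\cdot}$ and of $\tth_j^2$ over $j\in e\setminus i$, counted with multiplicity. Define
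\begin{equation}\label{defsigma}
V_i=\sum_ep_ea_{ei}\Big(\|\langle X\rangle_{e,i}\|^2+\frac{\langle\tth^2\rangle_{e,i}}{|e|-1}\Big),\qquad
\sigma^2=\gamma\lambda+\max_i\Big(d_i^\circ+\frac{V_i}{\tth_i\tth_{\min}}\Big),\qquad
\varepsilon=\frac{\sigma\sqrt{\log n}}{\lambda}.
\end{equation}

\begin{theorem}\label{main}
Let Assumption~\ref{asp} hold and let $\nu>0$. There is a constant $c=c(\mu,\nu)>0$ with the following properties.
\begin{itemize}
\item[(i)] If $\varepsilon\leqslant c\Delta\sqrt{n_K/n_1}$, then $\hat g=g$ with probability $1-O(n^{-\nu})$.
\item[(ii)] If $\varepsilon\leqslant c\Delta$, then $\tilde g=g$ with probability $1-O(n^{-\nu})$.
\end{itemize}
\end{theorem}

The next lemma bounds $\sigma$ by simpler quantities. Call the model \emph{symmetric} if any community can be mapped onto any other by a permutation of the nodes that preserves the partition, $\theta$ and the probabilities $p_e$.

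\begin{lemma}\label{sigma}
The following bounds hold in every DCHSBM.
\begin{itemize}
\item[(i)] $\sigma^2\leqslant\gamma\lambda+d+2\max_i\sum_jP_{ij}\tth_j^2/(\tth_i\tth_{\min})\leqslant4\gamma^2d$.
\item[(ii)] $\sigma^2\leqslant4\gamma K(\lambda+d^\circ)$. In a symmetric model, $\sigma^2\leqslant4\gamma(\lambda+d^\circ)$.
\item[(iii)] $\sigma^2\leqslant4\gamma\max_k\sum_l\tilde B_{kl}$.
\end{itemize}
\end{lemma}

Substituting (i) and (ii) into Theorem~\ref{main} gives the following.

\begin{corollary}\label{explicit}
Let Assumption~\ref{asp} hold and let $B$ have full rank. For a large enough constant $C$, each of the conditions
\begin{itemize}
\item[(i)] $|\lambda_K|\geqslant C\gamma\sqrt{d\log n}$,
\item[(ii)] $|\lambda_K|\geqslant C(\sqrt{\gamma Kd^\circ\log n}+\gamma K\log n)$,
\item[(iii)] the model is symmetric and $|\lambda_K|\geqslant C(\sqrt{\gamma d^\circ\log n}+\gamma\log n)$
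\end{itemize}
implies that Algorithm 2 is strongly consistent. If $n_1/n_K$ is bounded, the same holds for Algorithm 1, with $C$ depending also on the bound.
\end{corollary}

Part (i) already implies \cite[Theorem 1]{dxy}. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\caption{Sufficient conditions for exact recovery with full rank and balanced communities}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\hline\hline
Result&Hyperedge size&$|\lambda_1/\lambda_K|$&Required order of $|\lambda_K|$\\\hline
\cite{dxy}, Algorithm 1&$O(1)$&$O(\sqrt{\log n})$&$\gamma K^{3/2}(\bar d\log n)^{1/2}$\\
\cite{dxy}, Algorithm 2&$O(1)$&$O(\sqrt{\log n})$&$\gamma(\bar d\log n)^{1/2}$\\
\cite{liu}&$2$&any&at least \eqref{lww}\\
Corollary~\ref{explicit}(i)&up to order $n$&any&$\gamma(d\log n)^{1/2}$\\
Corollary~\ref{explicit}, bounded $K$ or symmetric&up to order $n$&any&$(\gamma d^\circ\log n)^{1/2}+\gamma\log n$\\\hline
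\end{tabular}
\end{table}

\begin{remark}
It was asked in~\cite{dxy} whether full rank of $B$ can be relaxed. Theorem~\ref{main} covers every $B$ in which no row is a multiple of another, provided $r$ eigenvectors are used. We make no claim about using $K$ eigenvectors when $r<K$.
\end{remark}

\subsection{Proof of the main result}
The proof has three steps. We first bound the noise after damping by $S$. We then bound the error in each row of $\hat U$. Finally we show that both clustering rules succeed.

\begin{theorem}\label{norm}
Let Assumption~\ref{asp} hold and let $\varepsilon\leqslant1/4$. Then $\|SWS\|\leqslant C\varepsilon\lambda$ with probability $1-O(n^{-\nu})$.
\end{theorem}

\begin{theorem}\label{row}
Let Assumption~\ref{asp} hold. There are constants $c,C>0$ such that, if $\varepsilon\leqslant c$, then with probability $1-O(n^{-\nu})$ some orthogonal matrix $\hat O$ satisfies
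\[
\|\hat U_{i\cdot}\hat O-U_{i\cdot}\|\leqslant C\varepsilon\,\tth_i\qquad\text{for all }i\in[n].
\]
\end{theorem}

These are proved in Appendices~\ref{appnorm} and~\ref{approw}. The next lemma is deterministic, and its hypothesis does not involve $K$ except through the community sizes.

\begin{lemma}\label{cluster}
Let $u_1,\dots,u_K$ have mutual distances at least $\Delta_0>0$, and suppose $\|\hat U^*_{i\cdot}-u_{g_i}\|\leqslant\delta$ for all $i$. If $\delta\leqslant(\Delta_0/12)\sqrt{n_K/n_1}$, then $\hat g=g$. If $\delta<\Delta_0/4$, then $\tilde g=g$.
\end{lemma}

\emph{Proof of Theorem~\ref{main}}: Let $q_0=\min_k\|Q_{k\cdot}\|$. Since $\Delta\leqslant2q_0\leqslant2$, for small $c$ Theorem~\ref{row} applies, and on its event no row of $\hat U$ vanishes. For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\leqslant2\|x-y\|/\|y\|$. Hence
\[
\|\hat U^*_{i\cdot}-Q^*_{g_i\cdot}\hat O^T\|\leqslant2C\varepsilon/q_0\qquad\text{for all }i.
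\]
Apply Lemma~\ref{cluster} with $u_k=Q^*_{k\cdot}\hat O^T$, $\Delta_0=\Delta/q_0$ and $\delta=2C\varepsilon/q_0$. \qed

\section{Consistency in two special models}\label{special}

\subsection{The Planted Partition Model}
In the degree-corrected planted partition model of~\cite{dxy},
\[
\Phi(z)=\alpha_m\big(q+(p-q)\one\{z_1=\dots=z_m\}\big)\qquad\text{for }z\in[K]^m,
\]
where $p>q>0$ are fixed and $\alpha_m\geqslant0$.

\begin{corollary}\label{ppm}
Suppose $M$ and $n_1/n_K$ are bounded. There is a constant $C$, depending on these bounds and on $p$ and $q$, such that both algorithms are strongly consistent if
\[
\sum_{m=2}^Mm\alpha_mn^{m-1}\geqslant C\gamma\,\frac{\phi_{\max}^2}{\phi_{\min}^2}\,K^{2M-2}\log n .
\]
\end{corollary}

In \cite[Corollary 3]{dxy} the right side is $C\gamma^2\theta_{\max}^2K^{2M+1}\log n$ for Algorithm 1 and $C\gamma^2\theta_{\max}^2K^{2M-2}\log n$ for Algorithm 2. Since $\phi_{\max}^2/\phi_{\min}^2\leqslant\theta_{\max}n_1/n_K$, our heterogeneity factor is at most of the order of the square root of theirs. That result also assumes $K^{M-1}\phi_{\max}^2/\phi_{\min}^2=O(\sqrt{\log n})$ to control the condition number. Corollary~\ref{ppm} allows $K$ to grow as a power of $n$.

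\subsection{A Two-Community Model with a Matching Lower Bound}
Let $n\geqslant16$ be divisible by $4$, and let
\[
2\leqslant m\leqslant n/4,\qquad\gamma\geqslant1,\qquad0<\beta\leqslant1/2,\qquad0<D\leqslant n/18 .
\]
All four parameters may depend on $n$. Half of the nodes are \emph{heavy}, with $\theta_i=2\gamma/(1+\gamma)$, and half are \emph{light}, with $\theta_i=2/(1+\gamma)$. The labels are $\pm1$. A labeling is \emph{admissible} if each community has $n/4$ nodes of each kind. All hyperedges have size $m$, and
\begin{equation}\label{two}
\Phi(z)=\frac{D}{2mn^{m-1}}\Big(\prod_{s=1}^m(1+\beta z_s)+\prod_{s=1}^m(1-\beta z_s)\Big).
\end{equation}
In the representation~\eqref{slot}, the total mass is $nD/m$. A hyperedge carries a uniform hidden sign, and its slots independently take that sign as their label with probability $(1+\beta)/2$. Node $i$ has expected hyperdegree $D\theta_i$. Put
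\[
\mathcal I=\frac D\gamma\,\beta^2\min\{1,m\beta^2\}.
\]

\begin{theorem}\label{lower}
In the model~\eqref{two} the following hold.
\begin{itemize}
\item[(i)] If $\mathcal I\geqslant C\log n$ for a large absolute constant $C$, both algorithms are strongly consistent.
\item[(ii)] For every estimator based on the whole hypergraph and on $\theta$ and $\Phi$, there is an admissible labeling that it recovers with probability at most $(1024\,\mathcal I+\log2)/\log(n/4)$.
\end{itemize}
\end{theorem}

The proof shows that $\lambda\asymp D\beta^2$ and $d^\circ\asymp D/m$, so that $\mathcal I\asymp\lambda^2/(\gamma(\lambda+d^\circ))$. Thus in this family~\eqref{new} is both sufficient and necessary, up to absolute constants.

\begin{remark}
For fixed $m$ and $\beta$, Theorem~\ref{lower}(i) asks that $D\gtrsim\gamma\log n$. This says only that the smallest expected hyperdegree is at least a large multiple of $\log n$. Conditions~\eqref{old} and~\eqref{lww} ask that $D\gtrsim\gamma^2\log n$.
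\end{remark}

\begin{remark}
Take $\gamma=1$, $m=D=\lfloor\sqrt n\rfloor$ and $\beta^2=C(\log n)/D$. Both algorithms succeed, and $\lambda=C\log n$. On the other hand $A\one$ is the vector of hyperdegrees and all $p_e\leqslant1/2$, so $\E\|W\|^2\geqslant\E\|W\one\|^2/n\geqslant D/2$. The root mean square of $\|A-P\|$ is therefore at least of order $n^{1/4}$, while the eigengap is logarithmic.
\end{remark}

\section{Conclusion}\label{conclusion}
Basic spectral clustering is strongly consistent in the DCHSBM for hyperedges of size up to order $n$ and for any condition number. Its signal requirement has the optimal dependence on the hyperedge size and on $\gamma$, in the sense of Theorem~\ref{lower}. That theorem concerns one family and does not identify the sharp constant. We do not claim optimality for every DCHSBM. For example, in dense uniform planted partitions the different algorithm of~\cite{cole} allows $K$ of order $\sqrt n$, which Corollary~\ref{ppm} misses by a logarithmic factor. It remains to find the sharp constant in the model~\eqref{two}, and to decide when the unrefined algorithms attain it.

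\appendices
\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{structure}}
By~\eqref{slot}, \eqref{Ae} and the symmetry of $\Phi$, we have $P_{ij}=\theta_i\theta_jB_{g_ig_j}$ with
\begin{equation}\label{Bform}
B_{kl}=\sum_{m=2}^Mm\sum_{z_3,\dots,z_m}\Phi(k,l,z_3,\dots,z_m)\prod_{s=3}^mn_{z_s}.
\end{equation}
So the range of $P$ lies in that of $F$, and $U=FQ$ with $Q=F^TU$. \qed

\subsection{Proof of Lemma~\ref{sigma}}
(i) By~\eqref{Xrow} and convexity, $\|\langle X\rangle_{e,i}\|^2\leqslant\langle\tth^2\rangle_{e,i}$. Also $\sum_ep_ea_{ei}\langle\tth^2\rangle_{e,i}=\sum_jP_{ij}\tth_j^2$. This gives the first inequality. The second follows from $\lambda\leqslant d$ and $\sum_jP_{ij}\leqslant d$.

(ii) Let $V^{(k)}=\sum_{i\in\mathcal C_k}V_i$. By~\eqref{palm}, $V_i=\pi_iV^{(g_i)}$. For $i\in\mathcal C_k$,
\[
\pi_i/\tth_i=\phi_k/n_k=\sum_{j\in\mathcal C_k}\pi_j\tth_j\leqslant\tth_{\max}.
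\]
Hence $\sigma^2\leqslant\gamma\lambda+d^\circ+\gamma\max_kV^{(k)}$.

For a hyperedge of size $m$, we have $\sum_ia_{ei}\langle\tth^2\rangle_{e,i}=\sum_ja_{ej}\tth_j^2$ and
\[
\sum_ia_{ei}\|\langle X\rangle_{e,i}\|^2=\frac{(m-2)\|a_e^TX\|^2+\sum_ja_{ej}\|X_{j\cdot}\|^2}{(m-1)^2}\leqslant\mathrm{tr}(X^TA_eX)+\frac{2\sum_ja_{ej}\tth_j^2}{m-1}.
\]
Sum with weights $p_e$, and use~\eqref{Xrow} and $\sum_j\tth_j^2=K$. This gives
\[
\sum_kV^{(k)}\leqslant\mathrm{tr}(F^TSPSF)+3\sum_jd_j^\circ\tth_j^2\leqslant K(\lambda+3d^\circ),
\]
which proves the first bound. A symmetry of the model preserves $P$ and $FF^T$, hence also $XX^T=SFF^TS$. So in a symmetric model all $V^{(k)}$ are equal, and each is at most $\lambda+3d^\circ$.

(iii) Let $w=\max_k\sum_l\tilde B_{kl}$. Then $\lambda\leqslant\|\tilde B\|\leqslant w$ and $\sum_jP_{ij}\tth_j/\tth_i=\sum_l\tilde B_{g_il}\leqslant w$. The three terms in the middle of (i) are therefore at most $\gamma w$, $\gamma w$ and $2\gamma w$. \qed

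\subsection{Proof of Lemma~\ref{cluster}}
If $\delta<\Delta_0/4$, every distance within a community is smaller than every distance between communities. Algorithm 2 therefore reaches $K$ components exactly when each community has become connected.

Now consider a $k$-means minimizer. It assigns each point to a nearest center. Call community $k$ \emph{covered} if some center lies within $\Delta_0/4$ of $u_k$. Any center used by a point of such a community lies within $\Delta_0/4+2\delta<\Delta_0/2$ of $u_k$. So different covered communities use disjoint sets of centers. If $t$ communities are uncovered, it follows that at most $t$ covered communities use more than one center.

Compare with the true partition and its centroids, in which community $k$ costs at most $n_k\delta^2$. A covered community that uses one center saves nothing. One that uses several saves at most $n_1\delta^2$. An uncovered community has an extra cost of at least
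\[
n_K\big((\Delta_0/4-\delta)^2-\delta^2\big)\geqslant n_K\Delta_0^2/48>n_1\delta^2 .
\]
Minimality forces $t=0$. Each community then uses exactly one center, and these centers are distinct. \qed

\subsection{Proof of Corollary~\ref{ppm}}
Let $D=\sum_mm\alpha_mn^{m-1}$. By~\eqref{Bform},
\[
B_{kl}=\sum_mm\alpha_m\big((p-q)n_k^{m-2}\one\{k=l\}+qn^{m-2}\big).
\]
Thus $B$ is positive definite, $B_{kl}\leqslant pD/n$, and $\lambda\geqslant(p-q)\phi_{\min}^2(n_K/n)^{M-2}D/n$. Lemma~\ref{sigma}(iii) gives $\sigma^2\leqslant4\gamma K\phi_{\max}^2pD/n$. By Cauchy--Schwarz, $\phi_{\min}^2\geqslant n_K$. Hence
\[
\varepsilon^2\leqslant\frac{4p}{(p-q)^2}\,\gamma\,\frac{\phi_{\max}^2}{\phi_{\min}^2}\,K\Big(\frac n{n_K}\Big)^{2M-3}\frac{\log n}D .
\]
Since $n/n_K=O(K)$, Theorem~\ref{main} applies. \qed

\section{Proof of Theorem~\ref{norm}}\label{appnorm}

We begin with a reduction that is also used in Appendix~\ref{approw}. Let $m_0=\lceil\mu(2\mu+\nu)\rceil$. Call a hyperedge \emph{large} if $|e|>m_0$ and \emph{small} otherwise. Large hyperedges can occur only in case (b) of Assumption~\ref{asp}. In that case $N_z\leqslant\sum_ep_e\leqslant n^\mu$, and $m!\,\pi_{\max}^m$ is nonincreasing for $m\leqslant M$. So a large hyperedge of size $m$ has
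\[
p_e\leqslant n^\mu m!\,\pi_{\max}^m\leqslant n^\mu m_0!\,\pi_{\max}^{m_0}\leqslant m_0!\,n^{-\mu-\nu}.
\]
It follows that $\sum_{e\text{ large}}p_e^2=O(n^{-\nu})$. A Bernoulli and a Poisson variable of mean $p$ can be coupled to differ with probability at most $p^2$. \emph{In this appendix and the next, we therefore take $h_e$ to be Poisson with mean $p_e$ for every large $e$.} This leaves $P$ unchanged and changes probabilities by $O(n^{-\nu})$.

Write $\xi_e=h_e-p_e$, so that $W=\sum_e\xi_eA_e$. Since $\sigma^2\geqslant\gamma\lambda+d^\circ$,
\begin{equation}\label{basic}
\lambda+2d^\circ\leqslant2\sigma^2,\qquad\sqrt{\log n}/\sigma\leqslant\varepsilon,\qquad\gamma\log n\leqslant\varepsilon^2\lambda .
\end{equation}
Repeated nodes in a hyperedge are controlled through
\[
\rho_e=\frac{\|a_e\|^2}{|e|},\qquad A_e^+=\frac{a_ea_e^T+\diag(a_e)}{|e|-1}.
\]

\begin{lemma}\label{tilt}
$\sum_ep_e\eu^{\rho_e}A_e^+\preceq C(P+2d^\circ I)$.
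\end{lemma}

\emph{Proof}: We have $\sum_ep_eA_e^+=P+2\diag(d_1^\circ,\dots,d_n^\circ)$. By~\eqref{slot}, it suffices to show that for every label vector $z$ and every $u\in\mathbb R^n$,
\begin{equation}\label{tiltgoal}
\E_z[\eu^{\rho_e}H]\leqslant C\,\E_zH,\qquad\text{where }H=\Big(\sum_su_{v_s}\Big)^2+\sum_su_{v_s}^2 .
\end{equation}
For small hyperedges this follows from $\rho_e\leqslant m_0$.

For large ones, $m\pi_{\max}\leqslant1$. Since $\rho_e=m^{-1}\sum_ta_{ev_t}$, convexity lets us replace $\rho_e$ by $a_{ev_t}$ for a fixed slot $t$. Condition on $v_t=j$. The weight $\eu^{a_{ej}}=\eu\prod_{s\neq t}\eu^{\one\{v_s=j\}}$ has mean at most $\eu\exp((\eu-1)m\pi_j)\leqslant\eu^{\eu}$. Let $\tilde\E$ be the expectation under the law tilted by this weight. Under it the nodes $v_s$, $s\neq t$, remain independent, and each has density at most $\eu$ with respect to its original law.

Put $\zeta_s=u_{v_s}-\E_zu_{v_s}$. For $s\neq t$ we have $\tilde\E\zeta_s=0$ if $z_s\neq z_t$. Otherwise
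\[
\tilde\E\zeta_s=\frac{(\eu-1)\pi_j}{1+(\eu-1)\pi_j}\,\zeta_t .
\]
Hence $|\tilde\E\sum_s\zeta_s|\leqslant\eu|\zeta_t|$, and
\[
\tilde\E\Big(\sum_s\zeta_s\Big)^2\leqslant\eu^2\zeta_t^2+\eu\sum_s\E_z\zeta_s^2,\qquad\tilde\E\sum_su_{v_s}^2\leqslant u_j^2+\eu\sum_s\E_zu_{v_s}^2 .
\]
Now average over $j$. Since $\E_z(\sum_su_{v_s})^2=(\sum_s\E_zu_{v_s})^2+\sum_s\E_z\zeta_s^2$, we obtain~\eqref{tiltgoal}. \qed

\emph{Proof of Theorem~\ref{norm}}: We use the following inequality~\cite[Theorem 3.6]{tropp}. For independent random symmetric matrices $Y_e$ with finite exponential moments, and for $x>0$,
\begin{equation}\label{master}
\mathbb P\Big(\lambda_{\max}\Big(\sum_eY_e\Big)\geqslant t\Big)\leqslant\eu^{-xt}\,\mathrm{tr}\exp\Big(\sum_e\log\E\,\eu^{xY_e}\Big).
\end{equation}
Take $Y_e=\pm\xi_eSA_eS$, with a common sign, and $x=\sqrt{\log n}/\sigma\leqslant1/4$.

The positive semidefinite matrices $a_ea_e^T/(|e|-1)$ and $\diag(a_e)/(|e|-1)$ have norm at most $2\rho_e$. Hence $\|A_e\|\leqslant2\rho_e$ and $A_e^2\preceq4\rho_eA_e^+$. For both the Bernoulli and the Poisson law,
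\[
\log\E\,\eu^{y\xi_e}\leqslant p_e(\eu^y-1-y)\leqslant p_ey^2\eu^{|y|}/2\qquad(y\in\mathbb R).
\]
Apply this to the eigenvalues of $\pm xSA_eS$. Using $S^2\preceq I$ and $\rho\leqslant\eu^{\rho/2}$, we get
\[
\log\E\,\eu^{xY_e}\preceq\tfrac12p_ex^2\eu^{\rho_e/2}SA_e^2S\preceq2x^2p_e\eu^{\rho_e}SA_e^+S .
\]
By Lemma~\ref{tilt}, \eqref{Xrow} and~\eqref{basic}, the sum over $e$ is at most $Cx^2\sigma^2I=C(\log n)I$. Take $t=(C+\nu+1)\sigma\sqrt{\log n}$ in~\eqref{master}, once for each sign. \qed

\section{Proof of Theorem~\ref{row}}\label{approw}

Let $\Pi=I-FF^T$. Then $\Pi P=0$ and $\Pi S=S\Pi=\Pi$. The main estimate is the following.

\begin{lemma}\label{moment}
Let $i\in[n]$ and $\ell\geqslant1$, let $q\geqslant2$ be even, and put $T=\ell q$. Then
\[
\E\big\|\big((\Pi W)^\ell X\big)_{i\cdot}\big\|^q\leqslant\tth_i^{\,q}\,\big(C(\sigma\sqrt T+\gamma T)\big)^T .
\]
\end{lemma}

The moment is a sum over $q$ walks from $i$, in which each step enters a hyperedge at one slot and leaves it at another. The projection $\Pi$ cancels a slot that is used only once, unless a walk ends there. So in each large hyperedge, either some step leaves at a slot that was used before, or two walks end. The first case produces the factor $1/(|e|-1)$ in~\eqref{defsigma}. The second produces the term $\|\langle X\rangle_{e,i}\|^2$.

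\smallskip
\emph{Proof}: \textbf{Step 1: expansion.} A \emph{position} is a pair $c=(u,w)\in[q]\times[\ell]$, meaning step $w$ of walk $u$. Positions are ordered lexicographically, and $c$ is \emph{terminal} if $w=\ell$. Given nodes $i_c,j_c$ for all positions, put $j_c^-=j_{(u,w-1)}$ if $w>1$ and $j_c^-=i$ if $w=1$. Let
\[
\Psi(x_1,\dots,x_q)=(x_1\cdot x_2)\cdots(x_{q-1}\cdot x_q),\qquad
G=\Psi\big(X_{j_{(1,\ell)}\cdot},\dots,X_{j_{(q,\ell)}\cdot}\big)\prod_c\Pi_{j_c^-i_c}.
\]
The form $\Psi$ is multilinear and $|\Psi(x_1,\dots,x_q)|\leqslant\prod_u\|x_u\|$. The moment in the lemma is the sum of $G\,\E\prod_cW_{i_cj_c}$ over all choices of the nodes.

Insert $W=\sum_e\xi_eA_e$ and use the moment--cumulant formula. The $\xi_e$ are independent and centered. We therefore get a sum over partitions of the positions into blocks $J$ with $|J|\geqslant2$. Each block carries one hyperedge $e_J$, with weight $\kappa_{|J|}(e_J)$, where $\kappa_b(e)$ is the $b$-th cumulant of $\xi_e$. The hyperedges of different blocks are summed independently and need not be distinct. For $b\geqslant2$,
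\begin{equation}\label{cum}
\kappa_b(e)=p_e\quad(e\text{ large}),\qquad|\kappa_b(e)|\leqslant4^bb!\,p_e\quad(e\text{ small}).
\end{equation}
The second bound is Cauchy's estimate, since $|\log(1+p(\eu^y-1))|\leqslant p$ for complex $|y|\leqslant1/4$.

Fix a partition and apply~\eqref{slot} and~\eqref{Ae} to each block. A \emph{configuration} gives each block $J$ its own label vector $z$, of some length $m$, and its own \emph{pattern}. The pattern assigns to each $c\in J$ an \emph{entry slot} $s_c\in[m]$ and an \emph{exit slot} $t_c\in[m]\setminus\{s_c\}$. A configuration contributes
\begin{equation}\label{config}
\prod_J\frac{N_z}{(m-1)^{|J|}}\cdot\E\Big[G\prod_J\frac{\kappa_{|J|}(e_J)}{p_{e_J}}\Big].
\end{equation}
In this expectation all slots of all blocks are filled independently, as in~\eqref{slot}. The nodes $i_c$ and $j_c$ are those in slots $s_c$ and $t_c$. Label vectors with $N_z=0$ are omitted.

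When discussing one block, we write $b=|J|$ and number its positions $1,\dots,b$ in increasing order. Its slots are used in the order $s_1,t_1,s_2,t_2,\dots$. A use is \emph{new} if the slot has not appeared earlier in this list, and \emph{old} otherwise. We also put
\[
x_t=\E_zX_{v_t\cdot},\qquad\chi_t=\E_z\tth_{v_t}^2,\qquad\bar x=\frac1{m-1}\sum_{t\neq s_1}x_t,\qquad\bar\chi=\frac1{m-1}\sum_{t\neq s_1}\chi_t,\qquad\Omega=\|\bar x\|^2+\frac{\bar\chi}{m-1}.
\]
By~\eqref{Xrow}, $\|x_t\|^2\leqslant\chi_t$.

\smallskip
\textbf{Step 2: cancellation.} Suppose a block with $m>m_0$ has a slot that is used exactly once, and this use is not the exit of a terminal position. By~\eqref{cum}, the node in that slot enters~\eqref{config} only as one index of one factor $\Pi$. Its law, as a vector in $\mathbb R^n$, is a multiple of a column of $F$. Since $\Pi F=0$, the contribution vanishes. We discard all such patterns. This is a restriction on each block separately.

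The remaining blocks are of three kinds:
\begin{itemize}
\item \emph{small}, if $m\leqslant m_0$;
\item \emph{returning}, if $m>m_0$ and some exit is old;
\item \emph{forest}, if $m>m_0$ and every exit is new.
\end{itemize}
In a forest block, each edge $\{s_c,t_c\}$ adds a new slot, so these edges form a forest. It has at least two leaves. A leaf is used exactly once, so it is the exit of a terminal position. Mark the first two positions whose exits are leaves.

Group together the patterns that differ only in the two marked exit slots. If $I_0$ is the set of the other slots in use, the marked exits range over all ordered pairs of distinct slots outside $I_0$. Their nodes occur only as two arguments of $\Psi$. Average over these two nodes and sum over the group, taking along two of the factors $1/(m-1)$. The two arguments are then replaced by the tensor
\[
\frac1{(m-1)^2}\Big(y\otimes y-\sum_{t\notin I_0}x_t\otimes x_t\Big),\qquad\text{where }y=(m-1)\bar x-\sum_{t\in I_0\setminus\{s_1\}}x_t .
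\]
By Cauchy--Schwarz and $|I_0|\leqslant2b-2$, the norms of the rank-one terms of this tensor add up to at most
\begin{equation}\label{tensor}
2\|\bar x\|^2+\frac{(2|I_0|+1)\bar\chi}{m-1}\leqslant4b\,\Omega .
\end{equation}
We do this for every forest block. From now on, a forest pattern specifies the two marked positions but not their exit slots.

\smallskip
\textbf{Step 3: one configuration.} Define the stochastic matrix
\[
R(j,v)=\tfrac12\big(\one\{j=v\}+\tth_v^2\,\one\{g_j=g_v\}\big).
\]
It preserves communities, and $|\Pi_{jv}|\leqslant2R(j,v)\tth_j/\tth_v$. Together with~\eqref{Xrow}, this gives
\begin{equation}\label{Gbound}
|G|\leqslant2^T\tth_i^{\,q}\prod_cR(j_c^-,i_c)\,\frac{\tth_{j_c}}{\tth_{i_c}} .
\end{equation}
By multilinearity and~\eqref{tensor}, the same bound holds after the grouping of Step 2, with the two marked numerators of each forest block replaced together by $4b\,\Omega$.

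Each ratio $\tth_{j_c}/\tth_{i_c}$ is at most $\gamma$. So the product of the ratios in one block is at most $\gamma^{b-2}$ times
\begin{equation}\label{cases}
\text{(F)}\ \ \frac{4b\,\Omega}{\tth_{i_1}\tth_{\min}},\qquad\quad\text{(A)}\ \ \frac{\tth_{j_1}\tth_{j_2}}{\tth_{i_1}\tth_{\min}},\qquad\quad\text{(B)}\ \ \frac{\tth_{j_1}}{\tth_{i_2}} .
\end{equation}
Case (F) is that of a forest block. For the other blocks, case (A) applies if $t_2\neq s_1$ and case (B) if $t_2=s_1$.

Let $\psi_k=\phi_k/n_k$. Then $\pi_v=\psi_k\tth_v$ on $\mathcal C_k$, and $\psi_k^2=\sum_{v\in\mathcal C_k}\pi_v^2\leqslant\pi_{\max}$. For a fixed node $j$ and a node $v$ drawn from $\mathcal C_k$ according to $\pi$,
\begin{equation}\label{means}
\E\frac{R(j,v)}{\tth_v}=\psi_k\one\{g_j=k\},\qquad\E R(j,v)\leqslant\one\{g_j=k\}\max_{v'\in\mathcal C_k}\pi_{v'},\qquad\E\tth_v=\psi_k .
\end{equation}

Bound $R$ by $1$ at every old entry. Attach each remaining factor $R(j_c^-,i_c)$ to the slot $s_c$, and attach each random factor in~\eqref{cases} to the slot of its node. Reveal the nodes of all blocks in the order in which their slots are first used. The factor attached to a slot then depends only on its own node and on nodes revealed earlier. We bound its conditional mean by a number that depends only on the configuration.

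For a block $J$, let $k_J$ be the community of $j_1^-$, which is determined by the configuration. Let $o=o(J)$ be a node with the largest $\theta$ in $\mathcal C_{k_J}$. By~\eqref{means}:
\begin{itemize}
\item The slot $s_1$ gives $\one\{z_{s_1}=k_J\}\pi_o/\tth_o$ in cases (F) and (A). It gives at most $\one\{z_{s_1}=k_J\}\pi_o$ in case (B).
\item In case (A), the slots $t_1$ and $t_2$ are first used as exits, so they carry no factor $R$. Whether or not they coincide, together they give at most $\sqrt{\chi_{t_1}\chi_{t_2}}\leqslant(\chi_{t_1}+\chi_{t_2})/2$.
\item In case (B), either $s_2=t_1$ and the ratio in~\eqref{cases} equals $1$, or $s_2$ is new. If $s_2$ is new, then $t_1$ and $s_2$ together give at most $\psi_{\max}^2\leqslant\pi_{\max}$.
\item Every other new entry gives at most $\pi_{\max}$.
\end{itemize}
Let $f$ be the number of new entries of the block other than $s_1$. The absolute contribution of the configuration is at most $2^T\tth_i^{\,q}\prod_Jw_J$, where
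\begin{equation}\label{wJ}
w_J=N_z\one\{z_{s_1}=k_J\}\,\pi_o\,\gamma^{b-2}\,\pi_{\max}^f\times
\begin{cases}
(m-1)^{-(b-2)}\,4b\,\Omega/(\tth_o\tth_{\min})&\text{in case (F)},\\
(m-1)^{-b}\,(\chi_{t_1}+\chi_{t_2})/(2\tth_o\tth_{\min})&\text{in case (A)},\\
(m-1)^{-b}&\text{in case (B)},
\end{cases}
\end{equation}
with an extra factor $4^bb!$ if the block is small.

\smallskip
\textbf{Step 4: summing over configurations.} Fix $k_J$, $z$ and $s_1$. Give a pattern the weight $\pi_{\max}^f$, times $1/(m-1)$ for each specified exit. We sum these weights by choosing the slots in order. Each specified exit has total weight at most $1$, and at most $2b/(m-1)$ if it must be old. Each entry after the first has total weight at most $2b+m\pi_{\max}\leqslant2b+\mu$, and also at most $m$. So the total weights of small, returning and forest patterns are at most
\[
m_0^{b-1}\leqslant\frac{m_0^b}{m-1},\qquad\frac{2b^2(2b+\mu)^{b-1}}{m-1},\qquad b^2(2b+\mu)^{b-1},
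\]
respectively. The second bound includes the choice of a position with an old exit. The third includes the choice of the marked positions.

The sets of patterns of each kind and case, and their weights, are invariant under permutations of the slots that fix $s_1$. In case (A) we may therefore replace $\chi_{t_1}$ and $\chi_{t_2}$ by $\bar\chi$ when summing. Since $b^3(2b+\mu)^{b-1}\leqslant C^bb!$, the sum of~\eqref{wJ} over all patterns with the given $z$ and $s_1$ is at most
\[
C^bb!\,\gamma^{b-2}N_z\one\{z_{s_1}=k_J\}\,\pi_o\Big(\frac1{m-1}+\frac\Omega{\tth_o\tth_{\min}}\Big).
\]
Now sum over $z$ and $s_1$. By~\eqref{palm}, and Jensen's inequality for $\|\bar x\|^2$, the result is at most
\begin{equation}\label{block}
C^bb!\,\gamma^{b-2}\Big(d_o^\circ+\frac{V_o}{\tth_o\tth_{\min}}\Big)\leqslant C^bb!\,\gamma^{b-2}\sigma^2,
\end{equation}
whatever the value of $k_J$.

Order the blocks by their first positions. The label $k_J$ is either $g_i$ or the label of a nonterminal exit slot of an earlier block. We can thus sum over the blocks from the last to the first, using~\eqref{block} each time. The partition contributes at most $2^T\tth_i^{\,q}\prod_JC^{|J|}|J|!\,\gamma^{|J|-2}\sigma^2$ in absolute value.

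\smallskip
\textbf{Step 5: summing over partitions.} By the exponential formula, for $0<x\leqslant1/(2C\gamma)$,
\[
\sum_{\text{partitions}}\ \prod_JC^{|J|}|J|!\,\gamma^{|J|-2}\sigma^2\leqslant\frac{T!}{x^T}\exp\Big(\frac{\sigma^2}{\gamma^2}\sum_{b\geqslant2}(C\gamma x)^b\Big)\leqslant\Big(\frac Tx\Big)^T\exp(2C^2\sigma^2x^2).
\]
Choose $1/x=C(2\gamma+\sigma/\sqrt T)$. The last exponent is then at most $2T$, and the lemma follows. \qed

\begin{lemma}\label{powers}
If $\varepsilon\leqslant1/4$, then with probability $1-O(n^{-\nu})$,
\[
\big\|\big((\Pi W)^\ell X\big)_{i\cdot}\big\|\leqslant\tth_i(C\varepsilon\lambda)^\ell\qquad\text{for all }i\in[n]\text{ and all }\ell\geqslant1 .
\]
\end{lemma}

\emph{Proof}: By~\eqref{basic} and Assumption~\ref{asp}, $\gamma\leqslant\lambda\leqslant d\leqslant M\sum_ep_e\leqslant\mu^2n^{\mu+1}$. Also $\tth_{\min}\geqslant1/(\gamma\sqrt n)$. So there is an integer $L$ with $(\nu+2)\log n\leqslant L\leqslant C\log n$ and $2^{-L}\leqslant\tth_{\min}$.

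For $\ell\leqslant L$ take $q=2\lceil L/(2\ell)\rceil$, so that $L\leqslant T\leqslant3L$. By~\eqref{basic}, $\sigma\sqrt T+\gamma T\leqslant C\varepsilon\lambda$. By Lemma~\ref{moment} and Markov's inequality, the stated bound with a suitable $C$ fails for a given pair $(i,\ell)$ with probability at most $\eu^{-T}\leqslant\eu^{-L}$. There are $nL$ such pairs.

For $\ell>L$ use Theorem~\ref{norm}. Since $(\Pi W)^\ell X=(\Pi SWS)^\ell F$, its norm is at most $(C\varepsilon\lambda)^\ell\leqslant\tth_{\min}(2C\varepsilon\lambda)^\ell$. \qed

\smallskip
\emph{Proof of Theorem~\ref{row}}: Work on the events of Theorem~\ref{norm} and Lemma~\ref{powers}. Put $\eta=\|SWS\|/\lambda\leqslant C\varepsilon$, and take $c$ so small that $\eta\leqslant1/4$.

\emph{Eigenvalues.} We have $\lambda S^{-2}=\max(|P|,\lambda)$, and hence
\[
P-\eta\max(|P|,\lambda)\preceq A\preceq P+\eta\max(|P|,\lambda).
\]
The functions $x\mapsto x\pm\eta\max(|x|,\lambda)$ are increasing. By Weyl's monotonicity theorem, $r$ eigenvalues of $A$ have absolute value at least $(1-\eta)\lambda$, and the others at most $\eta\lambda$. In particular $\|\hat\Lambda^{-1}\|\leqslant4/(3\lambda)$.

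\emph{The eigenspace.} Let $Y=S^{-1}\hat U\hat\Lambda^{-1}$. The equation $A\hat U=\hat U\hat\Lambda$ gives $(SPS+SWS)Y=S\hat U$. By~\eqref{Xrow},
\[
\lambda\|U^TY\|\leqslant1+\eta\lambda\|Y\| .
\]
Also $(I-UU^T)Y=(I-UU^T)\hat U\hat\Lambda^{-1}$ has norm at most $4/(3\lambda)$. Adding the two bounds gives $\lambda\|Y\|\leqslant7/3+\lambda\|Y\|/4$, so $\|Y\|\leqslant4/\lambda$. Next,
\[
(I-UU^T)\hat U=(I-UU^T)W\hat U\hat\Lambda^{-1}=(I-UU^T)SWS\,Y
\]
has norm at most $4\eta$. The singular values of $U^T\hat U$ therefore lie in $[1-4\eta,1]$. Choose $\hat O$ so that $U^T\hat U\hat O$ is positive semidefinite. Then
\begin{equation}\label{global}
\|\hat U\hat O-U\|\leqslant8\eta .
\end{equation}

\emph{The rows.} Since $\Pi P=0$ and $FF^T\hat U\hat\Lambda^{-1}=FF^TSY=XF^TY$,
\[
\Pi\hat U=\Pi W\hat U\hat\Lambda^{-1}=\Pi WXF^TY+\Pi W(\Pi\hat U)\hat\Lambda^{-1}.
\]
We have $\|\Pi W\Pi\|\,\|\hat\Lambda^{-1}\|\leqslant4\eta/3<1$, so iteration gives
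\[
\Pi\hat U=\sum_{\ell\geqslant1}(\Pi W)^\ell X\,F^TY\hat\Lambda^{1-\ell}.
\]
By Lemma~\ref{powers}, for small $c$,
\[
\|(\Pi\hat U)_{i\cdot}\|\leqslant\tth_i\sum_{\ell\geqslant1}(C\varepsilon\lambda)^\ell\,\frac4\lambda\Big(\frac4{3\lambda}\Big)^{\ell-1}\leqslant8C\varepsilon\,\tth_i .
\]
Finally, $\hat U\hat O-U=FF^T(\hat U\hat O-U)+\Pi\hat U\hat O$. By~\eqref{global}, row $i$ of the first term has norm at most $8\eta\tth_i$. This proves the theorem. \qed

\section{Proof of Theorem~\ref{lower}}

We have $\pi_{\max}\leqslant4/n$. Given the hidden sign, a slot is filled by any given node with probability at most $3/n$. Therefore
\[
p_e\leqslant\frac{nD}m\,m!\Big(\frac3n\Big)^m=3D\,(m-1)!\Big(\frac3n\Big)^{m-1}\leqslant\frac{9D}n\leqslant\frac12 ,
\]
and the model is well defined. It is symmetric, and it satisfies Assumption~\ref{asp}(b) with $\mu=2$.

(i) By~\eqref{Bform}, $P_{ij}=(D/n)\theta_i\theta_j(1+\beta^2g_ig_j)$. The nonzero eigenvalues of $P$ are $D\vartheta$ and $D\vartheta\beta^2$, where $\vartheta=\|\theta\|^2/n\in[1,2]$. Also $d^\circ=D\theta_{\max}/(m-1)\in[D/m,4D/m]$. Lemma~\ref{sigma}(ii) gives
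\[
\varepsilon^2\leqslant4\gamma\log n\Big(\frac1{D\beta^2}+\frac4{Dm\beta^4}\Big)\leqslant\frac{20\log n}{\mathcal I},
\]
and Theorem~\ref{main} applies.

(ii) Fix an admissible labeling, with law $\mathbb P_0$. Match the light nodes of the two communities into $n/4$ pairs. Let $\mathbb P_j$ be the law obtained by exchanging the labels in pair $j$. These $n/4$ labelings are admissible and define distinct partitions. By Fano's inequality, the average probability of recovering them is at most
\[
\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log(n/4)} .
\]
It remains to bound the divergence.

Let the pair be $(i,i')$, with $g_i=1$ and $g_{i'}=-1$. Let $p_e$ and $p'_e$ be the hyperedge probabilities under $\mathbb P_0$ and $\mathbb P_j$. Transposing $i$ and $i'$ exchanges the two laws, so the divergence is the same in both directions. Since $p_e,p_e'\leqslant1/2$,
\[
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=\frac12\sum_e(p_e-p_e')\log\frac{p_e(1-p_e')}{p_e'(1-p_e)}\leqslant\sum_e(p_e-p_e')\log\frac{p_e}{p_e'} .
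\]

Put $\tau=\operatorname{artanh}\beta\leqslant2\beta$, $u_e=a_{ei}-a_{ei'}$ and $Z_e=\sum_{l\neq i,i'}a_{el}g_l$. By~\eqref{two}, $p_e$ and $p_e'$ are the same multiple of $\cosh\tau(Z_e+u_e)$ and $\cosh\tau(Z_e-u_e)$, respectively. With $x_e=\tanh(\tau Z_e)\tanh(\tau u_e)$, it follows that
\[
p_e-p_e'=(p_e+p_e')x_e,\qquad\log(p_e/p_e')=2\operatorname{artanh}x_e .
\]
Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $|x_e|\leqslant|\operatorname{artanh}x_e|\leqslant\tau|u_e\tanh(\tau Z_e)|$. Using the transposition once more,
\begin{equation}\label{kl}
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\leqslant4\tau^2\sum_ep_eu_e^2\tanh^2(\tau Z_e).
\end{equation}

We evaluate this sum by~\eqref{slot}, as $nD/m$ times an expectation over one random hyperedge. Condition on the hidden sign, and on which slots contain $i$ and which contain $i'$. Since $\pi_i=\pi_{i'}$, the labels of the other slots are independent, with common mean $\beta$ or $-\beta$. The conditional mean of $\tanh^2(\tau Z_e)$ is thus at most
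\[
\min\{1,4\beta^2(m+m^2\beta^2)\}\leqslant8\min\{1,m\beta^2\}.
\]
The variable $a_{ei}+a_{ei'}$ is binomial with parameters $m$ and $\pi_i$, and $m\pi_i\leqslant1$. So $\E u_e^2\leqslant2m\pi_i\leqslant8m/(n\gamma)$. Substituting into~\eqref{kl} gives
\[
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\leqslant16\beta^2\cdot\frac{nD}m\cdot\frac{8m}{n\gamma}\cdot8\min\{1,m\beta^2\}=1024\,\mathcal I .
\]
This completes the proof. \qed

\end{document}
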